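\documentclass[11pt, letterpaper]{article}
\usepackage{fullpage}
\usepackage{booktabs}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\len}{\mathrm{len}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Improper Learning of Over-Complete $k$-Means\\ via Refinement and Recentering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
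In \emph{compression-based learning of $k$-means}, a learner receives samples from an arbitrary distribution on the unit ball of $\R^d$. It must output an encoder and a decoder that use few bits and whose reconstruction error is at most the optimal $k$-means cost plus $\epsilon$. Hazan and Livni (COLT 2018) asked whether this can be done efficiently in the \emph{over-complete} case $k>d$, where principal components give no compression.

We present an algorithm that, for every $t\le\lceil\ln k\rceil$, runs in time $d^{O(t)}\poly(k/\epsilon)$ and outputs a code of expected length $O(t\,k^{1/t})$. This length depends on neither the dimension nor the accuracy. Thus $O(k^\gamma)$ bits suffice in polynomial time for every constant $\gamma>0$, and the optimal $O(\log k)$ bits suffice in quasi-polynomial time. We also show that statistical query learners of complexity $d^t$ need $k^{\Omega(1/t)}$ bits when $k$ and $d$ are polynomially related. Finally, if all codewords must have the same length, we achieve $O(\sqrt d\log\frac{kd}{\epsilon})$ bits in polynomial time.
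\end{abstract}

\section{Introduction}

\emph{$k$-means} is the problem of choosing $k$ centers that minimize the expected squared distance from a data point to the nearest center. It is the worst-case counterpart of fitting a mixture of spherical Gaussians, and it is also the basic problem of vector quantization, since the index of the nearest center describes a point with $\log_2 k$ bits. The optimal cost, which we denote by $\OPT$, is NP-hard to approximate within some constant factor \cite{ACKS15}. In supervised learning, hardness of this kind can often be avoided by letting the learner output a hypothesis from a larger class. Hazan and Ma \cite{HM16} proposed an unsupervised analogue, in which the learner may output any encoder and decoder and is judged by reconstruction error and code length.

\paragraph{Compression-Based Learning}
Given samples from a distribution on the unit ball of $\R^d$, we want to construct, in time $\poly(k,d,1/\epsilon)$, an efficient code of error at most $\OPT+\epsilon$. When $k\ll d$ there is a simple solution. The optimal centers span at most $k$ dimensions, so projecting on the top $k$ principal components has error at most $\OPT$, and the projection can be written down with $O(k\log\frac{k}{\epsilon})$ bits.

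\paragraph{The Over-Complete Case}
When $k>d$, this amounts to writing down the point itself. Hazan and Livni \cite{HL18} posed as an open problem whether mixtures of Gaussians can be learned efficiently in this regime, in the worst-case compression-based sense.

The difficulty lies in small $\epsilon$. Consider a mixture of identity-covariance Gaussians whose means have norm $R\le\sqrt d$, rescaled so that its samples have norm about $1$. Knowing the means reduces the error by roughly $R^2/d$. The mixture structure can therefore be invisible unless $\epsilon$ is inverse polynomial in $d$, and then a code whose length is polynomial in $1/\epsilon$ is long.

\subsection{Our work}

We introduce an algorithm called \emph{Refine-and-Recenter (RR)}. For every distribution it reaches error $\OPT+\epsilon$ with expected length $O(t\,k^{1/t})$, in time $d^{O(t)}\poly(k/\epsilon)$ (Theorem~\ref{thm:main}). A constant $t$ gives $O(k^\gamma)$ bits in polynomial time. The choice $t=\lceil\ln k\rceil$ gives $O(\log k)$ bits, within a constant factor of the length of the optimal $k$-means code itself. The same rates hold for fixed-length codes on blocks of points (Corollary~\ref{cor:block}).

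The main tool may be of independent interest. Every point of a convex subset of the unit ball with Gaussian width at most $W$, $W\ge1$, can be communicated efficiently using $O(1)$ bits in expectation, with negligible bias and second moment $O(W^2)$ (Lemma~\ref{lem:compress}). A convex relaxation of small width can therefore be used directly as a codebook, without being rounded.

In Section~\ref{sec:fixed} we use the same algorithm to obtain fixed-length codes for single points with $O(\sqrt d\log\frac{kd}{\epsilon})$ bits. In Section~\ref{sec:lower} we prove that statistical query (SQ) learners with $d^t$ queries of tolerance $d^{-t}$ need $\Omega(\min\{k^{1/(8t)},\sqrt d\})-O(1)$ bits. So when $k$ and $d$ are polynomially related, every fixed power of $k$ is an achievable expected length in polynomial time, while $k^{o(1)}$ is out of reach for SQ learners with polynomial resources.

\subsection{Comparison to previous work}

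\paragraph{Compression Schemes}
Table~\ref{tab} lists the guarantees that follow from known methods. Cluster means are well approximated by sample averages \cite{IKI94}, so running Frank--Wolfe on the convex hull of stored samples gives $O(\frac1\epsilon\log\frac k\epsilon)$ bits. Bicriteria algorithms \cite{MMSW16,HT16} give short codes but take time exponential in $1/\epsilon$. The closest work is \cite{HM16}, which compresses groups of examples for dictionary learning using a sum-of-squares relaxation of small Rademacher width. The principle that small width permits compression comes from there, but the resulting length is polynomial in $1/\epsilon$. For $k>d$ we know of no earlier polynomial-time scheme whose length is sublinear in $d$ and polylogarithmic in $1/\epsilon$.

\begin{table}[h]
\caption{\label{tab}Code length needed for error $\OPT+\epsilon$ on arbitrary distributions.}
\begin{center}\small
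\begin{tabular}{llll}
\toprule
Method & Bits & Length & Time\\
\midrule
Principal components & $O(\min\{k,d\}\log\frac{kd}\epsilon)$ & fixed & polynomial\\
Stored samples & $O(\frac1\epsilon\log\frac k\epsilon)$ & fixed & polynomial\\
Bicriteria $k$-means & $O(\log k+\log\log\frac1\epsilon)$ & fixed & exponential in $1/\epsilon$\\
\midrule
Theorem~\ref{thm:main} & $O(t\,k^{1/t})$ & expected & $d^{O(t)}\poly(k/\epsilon)$\\
Theorem~\ref{thm:fixed} & $O(\sqrt d\log\frac{kd}\epsilon)$ & fixed & polynomial\\
\bottomrule
\end{tabular}
\end{center}
\end{table}

\paragraph{Learning Mixtures}
A tradeoff between $k^{O(1/t)}$ and degree $t$ also appears in \cite{HoL18,KSS18}. There it governs the separation needed to recover clusters that have certifiably bounded moments, and \cite{DHPT25} shows that all subgaussian distributions qualify. We make no assumption on moments or separation. We do use an idea of \cite{DHPT25}, namely that pseudo-moments define a norm whose Gaussian mean is small.

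\paragraph{Techniques}
Norms defined by convex forms are studied in \cite{AdKH19}. Lemma~\ref{lem:compress} combines one-bit measurements followed by projection \cite{PVY17}, adaptive remeasuring of the error \cite{BFNPW17}, and randomized multilevel debiasing \cite{RG15}. The telescoping argument in Lemma~\ref{lem:area} is of the kind used in proofs of the majorizing measure theorem \cite{vH18,Zad26}. In sparse optimization, \cite{SSZ10,AS20} remove a $\log\frac1\epsilon$ factor from the size of greedy solutions by replacement steps. Like \cite{AS20}, we show that a step with little progress reveals information about the optimum. Trying data points as directions, as in Section~\ref{sec:fixed}, is used for the $2\to q$ norm in \cite{GMU23}. Our lower bound uses hidden moment-matching instances, as in \cite{DKS17,DKS22}.

\begin{remark}
The $O(t\,k^{1/t})$ bound concerns expected length, or fixed length on blocks. For fixed-length codes on single points we do not determine the optimal exponent. The lower bound is unconditional, but it applies only to SQ learners, and we do not claim that RR is one. Constants have not been optimized.
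\end{remark}

\section{Preliminaries}
\subsection{Definitions}

Throughout, $k,d\ge2$, $\epsilon\in(0,\frac12)$, and $x$ is drawn from a distribution $\D$ on the Euclidean unit ball $B\subset\R^d$. We write $\overline v=v/\|v\|$, with $\overline0=0$. The Euclidean projection on a closed convex set $K$ is $\Pi_K$, and $g$ denotes a standard Gaussian vector. The \emph{Gaussian width} of $K$ is $w(K)=\E\max_{z\in K}\ip gz$. For a list $C$ of $k$ points of $B$ we let
\[
\cost(C)=\E\min_{c\in C}\|x-c\|^2,\qquad \OPT=\min_C\ \cost(C).
\]
Centers outside $B$ do not help, since they can be projected on $B$. Ties are broken by index.

\begin{definition}[Codes]
A \emph{code} $Z$ consists of a prefix-free set of binary strings, an encoder $\mathrm{Enc}$ from $B$ to this set, which may use private coins, and a deterministic decoder $\mathrm{Dec}$ from this set to $\R^d$. We define
\[
\err(Z)=\E\|x-\mathrm{Dec}(\mathrm{Enc}(x))\|^2,\qquad \len(Z)=\E|\mathrm{Enc}(x)|.
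\]
In a \emph{seeded} code, both maps also read a common list of independent standard Gaussian vectors, and the expectations include this seed.
\end{definition}

Seeded codes are only an intermediate object. The codes in our theorems have no seed.

Arithmetic on reals, including roots and Gaussian sampling, has unit cost. A subroutine succeeds \emph{with high probability} if its failure probability is an inverse polynomial small enough that all subroutine calls succeed together with probability $0.9$. The following standard fact supplies our sample bounds.

\begin{lemma}\label{lem:uc}
Let $f_\theta$ be functions with values in $[0,4]$, indexed by vectors $\theta\in\R^p$ of norm at most $\sqrt k$, such that $|f_\theta-f_{\theta'}|\le4\|\theta-\theta'\|^{1/t}$ pointwise. With probability $1-\delta$, the averages over $O(\eta^{-2}(pt\log\frac k\eta+\log\frac1\delta))$ samples estimate all the means $\E f_\theta$ within $\eta$.
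\end{lemma}
\begin{proof}
Apply Hoeffding's inequality with accuracy $\eta/3$ and take a union bound over a net of radius $(\eta/12)^t$.
\end{proof}

\subsection{Algorithms}

\subsubsection{Approximate $k$-means}
Euclidean $k$-means on a finite set of points has a polynomial-time $10$-approximation \cite{ANSW17}. Let $y$ be a random point of $B$. We run that algorithm on samples of $y$ and project its output on $B$. By Lemma~\ref{lem:uc} with $t=1$ and accuracy $\eta/11$, this gives a procedure $\textsc{Cluster}(y,\eta)$ that runs in time $\poly(k,d,1/\eta)$ and with high probability returns a list $A$ of $k$ points of $B$ with
\begin{equation}\label{eq:cluster}
\E\min_{a\in A}\|y-a\|^2\le10\min_{|C|=k}\E\min_{c\in C}\|y-c\|^2+\eta.
\end{equation}

\subsubsection{Frank--Wolfe}
Let $K\subseteq B$ be a compact convex set containing $0$, given by a deterministic oracle that maximizes linear functions over it. After $T$ steps, the Frank--Wolfe method minimizes $\|p-z\|^2$ over $z\in K$ up to additive error $16/(T+2)$ \cite[Theorem 1]{Jag13}. This error is at least $\|z-\Pi_K(p)\|^2$. So $O(\sigma^{-2})$ steps deterministically produce a point $\mathrm{FW}(p,\sigma)\in K$ within distance $\sigma$ of $\Pi_K(p)$.

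\section{Refine-and-Recenter (RR)}
\subsection{Overview and Main Theorem}

The algorithm maintains $k$ centers. Its code first names the nearest center and then sends a sequence of short corrections, each of which moves the decoder's estimate $y$ toward $x$. Adding corrections until the error is $\OPT+\epsilon$ would make the length depend on $\epsilon$, so we stop after a fixed number of them.

If the error is still above $\OPT$ at that point, one of the corrections made little progress. We will show that clustering the \emph{estimates} $y$ at that moment yields centers with about half the excess cost of the current ones, even though the clustering is only a $10$-approximation. We then discard all corrections and restart from the new centers.

The following quantity measures how much progress is available to a correction.

\begin{definition}[Gain]\label{def:gain}
Fix an optimal list of centers, and let $c$ be the one nearest to $x$. Let $Z$ be a seeded code with outputs in $B$, let $y$ be its output on $x$, and let $r=x-y$. Let $A$ be a list of $k$ points of $B$, called \emph{anchors}. Let $a$ be the anchor nearest to $y$, and let $u=\overline{a-y}$. The indices of $c$ and $a$ divide the probability space into at most $k^2$ \emph{cells}. Let $\mu$ be the conditional mean of $r$ given the cell. We define
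\[
G(Z,A)=\E\ip ru^2+\E\|\mu\|^2.
\]
\end{definition}

The decoder knows $y$, and hence also $a$ and $u$. The cells and $G$ appear only in the analysis. The learner can sample the pair $(x,y)$ by running $Z$ on a fresh example with a fresh seed.

\begin{definition}[Refiner]
A \emph{$(\kappa,b)$-refiner} receives $Z$, $A$ and $\eta\in(0,1)$ and draws samples. It returns a seeded code $Z'$ with outputs in $B$, obtained by appending a self-delimiting message to that of $Z$. With high probability,
\[
\len(Z')\le\len(Z)+b,\qquad \err(Z')\le\err(Z)-\frac{G(Z,A)-\eta}{\kappa}.
\]
\end{definition}

\begin{algorithm}[h!]
\caption{Refine-and-Recenter, using a $(\kappa,b)$-refiner \textsc{Refine}}\label{alg:rr}
\begin{algorithmic}[1]
\STATE $\eta\leftarrow\epsilon/30000$, \ $S\leftarrow\lceil5200\kappa\rceil$, \ $C\leftarrow(0,\dots,0)$
\FOR{$\mathrm{epoch}=0\dots\lceil\log_2(4/\epsilon)\rceil$}
\STATE $Z_0\leftarrow$ the code that names the nearest point of $C$
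\FOR{$s=0\dots S-1$}
\STATE $A_s\leftarrow\textsc{Cluster}(\text{output of }Z_s,\ \eta)$
\STATE $Z_{s+1}\leftarrow\textsc{Refine}(Z_s,A_s,\eta)$
\ENDFOR
\STATE Estimate every $\cost(A_s)$ and every $\err(Z_s)$ within $\eta$ from fresh samples
\STATE $C\leftarrow$ the list $A_s$ of least estimated cost
\ENDFOR
\STATE {\bf return} the code of least estimated error among those built in all epochs
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
For every integer $1\le t\le\lceil\ln k\rceil$ there is a learner that, given samples from any distribution on $B$, outputs with probability at least $0.9$ a code $Z$ with
\[
\err(Z)\le\OPT+\epsilon,\qquad\len(Z)=O(t\,k^{1/t}).
\]
The learner, the encoder and the decoder run in time $d^{O(t)}\poly(k/\epsilon)$. Every codeword has length at most $\poly(k/\epsilon)$.
\end{theorem}

The proof has two components. The first says that when the gain is small, the anchors are nearly optimal centers for $\D$. It is proved in Section~\ref{sec:recenter}.

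\begin{lemma}[Recentering]\label{lem:recenter}
Suppose that $\err(Z)\ge\OPT$ and that $A$ satisfies \eqref{eq:cluster} for the output $y$ of $Z$. Then
\[
\cost(A)\le\OPT+2600\,G(Z,A)+42\eta.
\]
\end{lemma}

The second constructs the corrections. It is proved in Section~\ref{sec:progress}.

\begin{lemma}[RR Progress Lemma]\label{lem:progress}
For $1\le t\le\lceil\ln k\rceil$ there is a $(1512\,t\,k^{1/t},\,303)$-refiner. It uses $d^{O(t)}\poly(k/\eta)$ time and samples of $(x,y)$. The appended message has at most $\poly(k/\eta)$ bits, and it is encoded and decoded in time $d^{O(t)}\poly(k/\eta)$.
\end{lemma}

\begin{lemma}[Algorithm~\ref{alg:rr} guarantee]\label{lem:outer}
If all its subroutine calls succeed, Algorithm~\ref{alg:rr} returns a seeded code of error at most $\OPT+\epsilon/2$ and length at most $\lceil\log_2k\rceil+b\lceil5200\kappa\rceil$.
\end{lemma}
\begin{proof}
Every code that is built satisfies the length bound. The final selection loses at most $2\eta$ in error. We may therefore assume that every code built has error above $\OPT$, since otherwise we are done.

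Consider an epoch that starts with $\cost(C)=\OPT+\Delta$. Summing the guarantee of the refiner gives
\[
\sum_{s<S}\frac{G(Z_s,A_s)-\eta}{\kappa}\le\err(Z_0)-\err(Z_S)\le\Delta.
\]
So $G(Z_s,A_s)\le\eta+\Delta/5200$ for some $s$. For this $s$, Lemma~\ref{lem:recenter} gives $\cost(A_s)\le\OPT+\Delta/2+2642\eta$. The next epoch therefore starts with excess at most $\Delta/2+2644\eta$.

The initial excess is at most $1$, so in the last epoch $\err(Z_0)\le\OPT+\epsilon/4+5288\eta$. The claim follows because $5290\eta\le\epsilon/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemmas~\ref{lem:progress} and~\ref{lem:outer} give, within the stated time, a seeded code of error at most $\OPT+\epsilon/2$. Its length is at most an explicit number $L$, and $L=O(t\,k^{1/t})$ because $t\,k^{1/t}\ge e\ln k$. Its codewords have at most $\poly(k/\epsilon)$ bits.

It remains to remove the seed. Every fixed seed defines an ordinary code. Draw $\poly(k/\epsilon)$ seeds. By Hoeffding's inequality, with high probability their average error is at most $\OPT+5\epsilon/8$ and their average length is at most $L+1$. Estimate the error of each seed within $\epsilon/8$ and its length within $1$.

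Now minimize the estimated error over probability distributions on these seeds, subject to estimated length at most $L+2$. The uniform distribution is feasible and has value at most $\OPT+6\epsilon/8$. This linear program has two constraints besides nonnegativity, so an optimal vertex uses at most two seeds. We store them in the code. The encoder chooses between them with a private coin and announces its choice with one bit. The resulting error is at most $\OPT+7\epsilon/8$ and the length is at most $L+4$.
\end{proof}

\subsection{Recentering}\label{sec:recenter}

\begin{proof}[Proof of Lemma~\ref{lem:recenter}]
Write $G=G(Z,A)$, $\Delta=\err(Z)-\OPT\ge0$ and $\rho^2=\E\|c-y\|^2$. The optimal centers of $\D$ are one of the candidates in \eqref{eq:cluster}. Hence
\begin{equation}\label{eq:anchors}
\E\|a-y\|^2\le10\rho^2+\eta,\qquad
\E\|c-a\|^2\le2\rho^2+2\E\|a-y\|^2\le22\rho^2+2\eta.
\end{equation}
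Expanding $\OPT=\E\|r-(c-y)\|^2$ gives $\Delta+\rho^2=2\E\ip r{c-y}$. We split $c-y$ into $a-y$ and $c-a$. The latter is constant on each cell, so
\begin{align*}
\Delta+\rho^2&=2\E\big[\ip ru\,\|a-y\|\big]+2\E\ip\mu{c-a}\\
&\le64G+\tfrac1{64}\big(\E\|a-y\|^2+\E\|c-a\|^2\big)\\
&\le64G+\tfrac12\rho^2+\eta.
\end{align*}
Here we used $2\alpha\beta\le64\alpha^2+\beta^2/64$ and then \eqref{eq:anchors}. Thus $\Delta+\rho^2/2\le64G+\eta$. Finally,
\begin{align*}
\cost(A)\le\E\|x-a\|^2&=\E\|r\|^2-2\E\big[\ip ru\,\|a-y\|\big]+\E\|a-y\|^2\\
&\le\OPT+\Delta+G+2\E\|a-y\|^2\\
&\le\OPT+G+(\Delta+20\rho^2)+2\eta.
\end{align*}
Since $\Delta\ge0$, we have $\Delta+20\rho^2\le40(\Delta+\rho^2/2)\le2560G+40\eta$.
\end{proof}

\subsection{Constructing the Refiner}\label{sec:progress}

For each anchor, the gain comes from $k$ unknown directions, namely the means of its cells. We do not try to find them. We learn a convex set that correlates with the residuals almost as well as they do and that has small Gaussian width. We begin by showing how to communicate a point of such a set.

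\begin{lemma}\label{lem:area}
For every compact convex $K$ and every $z\in K$,
\[
\sum_{i\ge1}2^i\,\E\|\Pi_K(z+2^{-i}g)-z\|^2\le4w(K).
\]
\end{lemma}
\begin{proof}
Fix $g$, and for $s\ge0$ let $\varphi(s)=\max_{v\in K}\{\ip g{v-z}-\frac s2\|v-z\|^2\}$. This function is nonnegative and nonincreasing. For $s>0$ the maximum is attained at $v_s=\Pi_K(z+g/s)$. Using $v_s$ as a candidate at $s/2$ gives
\[
\varphi(s/2)-\varphi(s)\ge\tfrac s4\|v_s-z\|^2.
\]
Summing over $s=2,4,8,\dots$ yields $\sum_{i\ge1}2^i\|v_{2^i}-z\|^2\le4\varphi(0)$, and $\E\varphi(0)=w(K)$.
\end{proof}

\begin{lemma}[Nearly unbiased compression]\label{lem:compress}
Let $K\subseteq B$ be compact and convex, with $0\in K$ and $w(K)\le W$, where $W\ge1$. Suppose that the encoder and the decoder share a seed and a deterministic linear optimization oracle for $K$. For every $\tau\in(0,1)$, any $z\in K$ can be encoded by a self-delimiting message from which the decoder computes a vector $\widehat z$ with
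\[
\|\E\widehat z-z\|\le\tau,\qquad\E\|\widehat z\|^2\le126W^2,\qquad\E[\text{length}]\le300.
\]
The length is always at most $\poly(W/\tau)$. Both parties use $\poly(d,W/\tau)$ time and oracle calls.
\end{lemma}
\begin{proof}
Let $J=\lceil\log_2(21W/\tau^2)\rceil$. We define approximations $z_0=0,z_1,\dots,z_J\in K$ of $z$. The encoder will describe only a random initial segment of them.

\paragraph{One level.} Given $z_{i-1}$, put
\[
\sigma=2^{-i},\qquad h=z-z_{i-1},\qquad\ell=\|h\|/\sigma,\qquad n_i=\lfloor\pi\ell^2/2\rfloor+1.
\]
Let $\theta=\overline h$, or a fixed unit vector if $h=0$. Since $\|h\|\le2$, we have $n_i\le8\cdot4^i$. The seed reserves $8\cdot4^i$ Gaussian vectors $g_1,g_2,\dots$ for level $i$. Define
\[
v=\frac\sigma{\sqrt{n_i}}\sum_{j\le n_i}\mathrm{sign}(\ip{g_j}\theta)\,g_j,\qquad z_i=\mathrm{FW}(z_{i-1}+v,\sigma).
\]
The decoder can compute $z_i$ from $z_{i-1}$ and the $n_i$ signs.

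Condition on the earlier levels, which determine $\theta$ and $n_i$. The signs are independent of the components of the $g_j$ orthogonal to $\theta$. Hence $v=\sigma(\zeta\theta+g_\perp)$, where $g_\perp$ is standard Gaussian on $\theta^\perp$ and $\zeta=n_i^{-1/2}\sum_j|\ip{g_j}\theta|$. The variance of $\zeta$ is $1-2/\pi$, and its mean $\sqrt{2n_i/\pi}$ lies in $[\ell,\ell+\sqrt{2/\pi}]$. So $\E(\zeta-\ell)^2\le1$.

Let $\chi$ be an independent standard normal variable. Then $g=g_\perp+\chi\theta$ is a standard Gaussian vector, and
\[
z_{i-1}+v=z+\sigma g+\sigma(\zeta-\ell-\chi)\theta,\qquad\E(\zeta-\ell-\chi)^2\le2.
\]
Since $\Pi_K$ is $1$-Lipschitz,
\[
\|z_i-z\|\le\|\Pi_K(z+\sigma g)-z\|+\sigma\big(|\zeta-\ell-\chi|+1\big).
\]
Let $m_i=\E\|z_i-z\|^2$. As $2(\sqrt2+1)^2<12$, we get $m_i\le2\E\|\Pi_K(z+2^{-i}g)-z\|^2+12\cdot4^{-i}$. Together with Lemma~\ref{lem:area} and $m_0\le1$, this gives
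\begin{equation}\label{eq:levels}
\sum_{i=0}^J2^im_i\le1+8W+12\le21W.
\end{equation}

\paragraph{The message.} The encoder privately draws $I\in\{0,\dots,J\}$, with $\Pr[I=i]=p_i:=2^{-i}/W$ for $i\ge1$ and the remaining mass on $0$. It sends $I$ in unary. It then sends the signs of levels $1,\dots,I$, following each sign by a bit that indicates whether its level is over. The decoder outputs $\widehat z=(z_I-z_{I-1})/p_I$, or $\widehat z=0$ if $I=0$.

By telescoping, $\E\widehat z=\E z_J$. The bias is therefore at most $\sqrt{m_J}\le\sqrt{21W2^{-J}}\le\tau$. By \eqref{eq:levels},
\[
\E\|\widehat z\|^2=W\sum_{i=1}^J2^i\,\E\|z_i-z_{i-1}\|^2\le W\sum_{i=1}^J2^{i+1}(m_i+m_{i-1})\le126W^2.
\]
The length is $1+\sum_{i\le I}(2n_i+1)$. The variable $I$ is independent of the $n_i$, and $\Pr[I\ge i]\le2^{1-i}/W$. So the expected length is at most
\[
1+\sum_{i=1}^J\frac{2^{1-i}}W\big(\pi4^im_{i-1}+3\big)\le1+84\pi+6<300.
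\]
The worst-case bounds follow from $4^J=\poly(W/\tau)$.
\end{proof}

Next we define the family of convex sets, through their support functions. Let $\mathcal M$ be the set of symmetric tensors $M$ of order $2t$ on $\R^d$ that, viewed as $d^t\times d^t$ matrices, are positive semidefinite and have trace at most $1$. For $M\in\mathcal M$ let
\[
N_M(v)=\ip M{v^{\otimes2t}}^{1/(2t)}.
\]
The next two lemmas are proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:norm}
For every $M\in\mathcal M$, the function $N_M$ is a seminorm, $N_M(v)\le\|v\|$, and $\E N_M(g)\le\sqrt t$.
\end{lemma}

\begin{lemma}\label{lem:fit}
In the setting of Definition~\ref{def:gain}, $d^{O(t)}\poly(k/\tau)$ time and samples suffice to find a tensor $M_a\in\mathcal M$ for each anchor such that, with high probability,
\[
\E N_{M_a}(r)^2\ge k^{-1/t}\,\E\|\mu\|^2-\tau.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:progress}]
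Let $\tau=\eta/(30k)$, $W=2\sqrt t$, $V=126W^2=504t$ and $G=G(Z,A)$. Compute the tensors of Lemma~\ref{lem:fit}. Given $y$, both parties know
\[
N(v)=\max\{N_{M_a}(v),|\ip vu|\},\qquad K=\{z:\ip zv\le N(v)\text{ for all }v\}.
\]
By Lemma~\ref{lem:norm}, $N$ is a seminorm, $0\in K\subseteq B$, and $w(K)\le\sqrt t+1\le W$. Any subgradient of $N$ at $v$ lies in $K$ and has inner product $N(v)$ with $v$. This provides the linear optimization oracle: return $0$ if $N(v)=0$, and otherwise the gradient of the larger of the two terms.

Let $\nu=N(r)\in[0,2]$. A maximum is at least an average, so
\begin{equation}\label{eq:nu}
\E\nu^2\ge\tfrac12\big(k^{-1/t}G-\tau\big).
\end{equation}
From fresh samples the learner computes $\beta>0$ such that, with high probability, $\E\nu^2+\tau\le\beta^2\le\E\nu^2+3\tau$.

The encoder finds $z\in K$ with $\ip rz=\nu$. It sends $n=\lfloor2\nu/\beta\rfloor$ in unary, and then it sends $z$ by Lemma~\ref{lem:compress}, using a new part of the seed. With $\widetilde\nu=n\beta/2$, the decoder outputs
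\[
y'=\Pi_B\big(y+\widetilde\nu\,\widehat z/V\big).
\]
Since $\E n\le2\E\nu/\beta\le2$, the expected length of the message is at most $303$. Also $n\le4/\sqrt\tau$ always, which gives the bound on the worst-case length.

Projecting on $B$ does not increase the distance to $x$. Conditionally on $(x,y)$, Lemma~\ref{lem:compress} gives $\ip r{\E\widehat z}\ge\nu-2\tau$ and $\E\|\widehat z\|^2\le V$. Using $0\le\widetilde\nu\le2$ and $0\le\nu-\widetilde\nu\le\beta/2$, we obtain
\[
\|r\|^2-\E\big[\|x-y'\|^2\mid x,y\big]
\ge\frac{2\widetilde\nu(\nu-2\tau)-\widetilde\nu^2}V
\ge\frac{\nu^2-\beta^2/4-8\tau}V.
\]
Taking expectations and using the upper bound on $\beta^2$ together with \eqref{eq:nu},
\[
\err(Z)-\err(Z')\ge\frac{\frac34\E\nu^2-9\tau}V\ge\frac{\frac13k^{-1/t}G-10\tau}V\ge\frac{G-\eta}{3Vk^{1/t}}.\qedhere
\]
\end{proof}

\subsection{Corollaries}

The first corollary records the two ends of the tradeoff.

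\begin{corollary}
For every constant $\gamma>0$, error $\OPT+\epsilon$ is achievable with expected length $O(k^\gamma)$ in time $\poly(k,d,1/\epsilon)$. It is also achievable with expected length $O(\log k)$ in time $d^{O(\log k)}\poly(1/\epsilon)$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:main} with $t=\min\{\lceil1/\gamma\rceil,\lceil\ln k\rceil\}$ and with $t=\lceil\ln k\rceil$.
\end{proof}

The second gives fixed-length codes when several points are encoded together, as in \cite{HM16}.

\begin{corollary}[Block codes]\label{cor:block}
For some $n=\poly(k/\epsilon)$, within the time bound of Theorem~\ref{thm:main} one can learn a fixed-length code for blocks of $n$ independent points that uses $O(t\,k^{1/t})$ bits per point and has expected error at most $\OPT+2\epsilon$ per point.
\end{corollary}
\begin{proof}
Let $L$ and $L_{\max}$ be the bounds on the expected and worst-case length in Theorem~\ref{thm:main}. Concatenate the $n$ codewords and pad the result to $n\lceil L+1\rceil$ bits. By Hoeffding's inequality they fail to fit with probability at most $\exp(-2n/L_{\max}^2)$, which is at most $\epsilon$ for a suitable $n$. One more bit signals this event. The decoder then outputs zeros, with error at most $1$ per point.
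\end{proof}

\section{Fixed-Length Codes}\label{sec:fixed}
\subsection{Overview and Main Theorem}

The codes above occasionally send a long message. To avoid this, we run Algorithm~\ref{alg:rr} with a different refiner, which moves along one direction from an explicit dictionary. If the mean of a cell is large compared with its spread, a stored residual from the same cell is a good direction. If the spread is large, some coordinate vector is a good direction. Balancing the two cases costs a factor of $\sqrt d$.

\begin{theorem}\label{thm:fixed}
There is a learner that, given samples from any distribution on $B$, outputs with probability at least $0.9$ a code of error at most $\OPT+\epsilon$. Its encoder is deterministic, and all its codewords have the same length $O(\sqrt d\log\frac{kd}\epsilon)$. The learner, the encoder and the decoder run in time $\poly(k,d,1/\epsilon)$.
\end{theorem}

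\subsection{Progress Lemma and Theorem Proof}

\begin{lemma}[Dictionary Progress Lemma]\label{lem:dict}
There is a polynomial-time $(4\sqrt d,\,O(\log\frac{kd}\eta))$-refiner whose appended message has fixed length and uses neither a seed nor private coins.
\end{lemma}
\begin{proof}
Let $\delta$ be the allowed failure probability. Draw residuals $r_1,\dots,r_n$, where $n=\lceil\frac{16k^2}\eta\ln\frac{k^2}\delta\rceil$. The dictionary consists of $\overline{r_1},\dots,\overline{r_n}$, the $d$ coordinate vectors, and $u$.

The encoder picks the dictionary element $v$ that maximizes $|\ip rv|$. Call this maximum $\nu$. It sends the index of $v$, and the number $\alpha$ obtained by rounding $\ip rv$ to the nearest multiple of $\eta/(8d)$. This takes $O(\log\frac{kd}\eta)$ bits. The decoder outputs $\Pi_B(y+\alpha v)$, which reduces the squared error by at least $\nu^2-\eta/(8\sqrt d)$.

Consider a cell $\omega$ with probability $p$, mean $\mu_\omega$, and $s^2=\E[\|r\|^2\mid\omega]$. Call it \emph{heavy} if $p\|\mu_\omega\|^2\ge\eta/(2k^2)$. The other cells contribute at most $\eta/2$ to $\E\|\mu\|^2$. For a heavy cell, the variable
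\[
X=\mathbf 1_\omega\cdot\Big(\ip{\mu_\omega}r-\frac{\|\mu_\omega\|^2}{2s}\|r\|\Big)
\]
satisfies $X\le4$ and $\E X\ge p\|\mu_\omega\|^2/2$. So $\Pr[X>0]\ge\eta/(16k^2)$. Hence, with probability $1-\delta$, every heavy cell has a stored residual with $\ip{\mu_\omega}{\overline{r_i}}\ge\|\mu_\omega\|^2/(2s)$.

By Jensen's inequality, this stored residual gives $\E[\nu^2\mid\omega]\ge\|\mu_\omega\|^4/(4s^2)$. The coordinate vectors give $\E[\nu^2\mid\omega]\ge s^2/d$. The geometric mean of the two bounds is $\|\mu_\omega\|^2/(2\sqrt d)$. Summing over heavy cells,
\[
\E\nu^2\ge\frac{\E\|\mu\|^2-\eta/2}{2\sqrt d}.
\]
Also $\E\nu^2\ge\E\ip ru^2$. Averaging the last two inequalities gives $\E\nu^2\ge(G(Z,A)-\eta/2)/(4\sqrt d)$. After subtracting the rounding loss, the error decreases by at least $(G(Z,A)-\eta)/(4\sqrt d)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Apply Lemma~\ref{lem:outer} with the refiner of Lemma~\ref{lem:dict}. Every code that Algorithm~\ref{alg:rr} builds is then deterministic and has fixed length.
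\end{proof}

\section{Lower Bounds}\label{sec:lower}

An \emph{SQ learner} \cite{Kea98} with tolerance $\tau$ accesses $\D$ only by submitting functions $f:B\to[-1,1]$, for each of which it receives an arbitrary number within $\tau$ of $\E f(x)$. Queries may be adaptive. We do not restrict the running time of the learner or of its code.

\begin{theorem}\label{thm:lower}
Let $t\ge1$ be an integer and let $m=\lfloor\min\{\frac12k^{1/(8t)},\sqrt d\}\rfloor$. Suppose that an SQ learner makes at most $d^t$ queries of tolerance $d^{-t}$. Suppose also that, for every $\D$ and with probability at least $\frac12$, it outputs a code of error at most $\OPT+1/d$ and expected length at most $L$. Then $L\ge(m-13)/3$.
\end{theorem}
\begin{proof}
We may assume that $m\ge14$, and so $d\ge196$. Let $q=8t$, and let $U$ be the uniform distribution on $\{\pm1\}^d$. We identify $\xi\in\{\pm1\}^d$ with the point $x=\xi/\sqrt d$.

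\paragraph{The instances.} Take a field of characteristic $2$ whose size is between $m$ and $2m$. Evaluate a uniformly random polynomial of degree less than $q$ at $m$ distinct points, and keep one bit of each value. This gives a $q$-wise uniform vector $Y\in\{\pm1\}^m$ with at most $(2m)^q\le k$ possible values.

An instance is specified by an injection $\iota:\{1,\dots,m\}\to\{1,\dots,d\}$ and signs $b\in\{\pm1\}^m$. It sets $\xi_{\iota(i)}=b_iY_i$ and draws the other coordinates independently and uniformly. Using one center for each value of $Y$, with zeros in the other coordinates, shows that $\OPT\le1-m/d$. We choose $\iota$ and $b$ uniformly at random. The average of all instances is then $U$.

\paragraph{The queries.} Fix a query $f$ with Fourier coefficients $\widehat f(S)$. By $q$-wise uniformity,
\[
\E_\D f-\E_Uf=\sum_{T\subseteq\{1,\dots,m\},\ |T|>q}\widehat f(\iota(T))\ \E\Big[\prod_{i\in T}Y_i\Big]\prod_{i\in T}b_i.
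\]
The mean square of this expression over $b$ is at most $\sum_{|T|>q}\widehat f(\iota(T))^2$. A fixed set $S$ lies in the image of $\iota$ with probability at most $(m/d)^{|S|}$. By Parseval's identity, the mean square over the instance is therefore at most $(m/d)^{q+1}\le d^{-4t}$.

Fix the coins of the learner and answer every query with $\E_Uf$. This produces queries and a decoder that do not depend on the instance. By Chebyshev's inequality and a union bound, all these answers are valid except with probability $d^t\cdot d^{2t}\cdot d^{-4t}\le0.1$ over the instance.

\paragraph{The decoder.} For this decoder, let $v_w=\overline{\mathrm{Dec}(w)}$ for each codeword $w$, and let
\[
\psi(\xi)=\sum_w2^{-|w|}\exp\big(\ip\xi{v_w}^2/4\big).
\]
Under $U$, each $\ip\xi{v_w}$ is $1$-subgaussian, so $\E_U\exp(\ip\xi{v_w}^2/4)\le\sqrt2$. Kraft's inequality gives $\E_U\psi\le\sqrt2$. By Markov's inequality, $\E_\D\psi\le10\sqrt2<e^3$ except with probability $0.1$ over the instance. For every $\xi$ and every $w$,
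\[
d\big(1-\|x-\mathrm{Dec}(w)\|^2\big)\le\ip\xi{v_w}^2\le4\ln\psi(\xi)+3|w|.
\]
On such an instance, Jensen's inequality shows that every code $Z$ with this decoder satisfies $d(1-\err(Z))\le12+3\len(Z)$.

Consider the oracle that answers $\E_Uf$ whenever this is valid. With probability at least $0.5-0.2>0$ over the coins and the instance, the learner succeeds and neither exception occurs. In that case $m-1\le d(1-\err(Z))\le12+3L$.
\end{proof}

When $k$ and $d$ are polynomially related, Theorem~\ref{thm:lower} shows that length $\poly(\log k)$ requires SQ complexity $d^{\Omega(\log k/\log\log k)}$. Theorem~\ref{thm:main} attains length $O(\log^2k)$ in time $d^{O(\log k/\log\log k)}\poly(k/\epsilon)$. The lower bound applies to fixed-length codes as well. We leave open whether the exponent $\frac12$ in Theorem~\ref{thm:fixed} can be improved.

\appendix
\section{Deferred Proofs}\label{app}

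\subsection{Proof of Lemma~\ref{lem:norm}}
\begin{proof}
Let $P(v)=\ip M{v^{\otimes2t}}=(v^{\otimes t})^\top M\,v^{\otimes t}$. Since $0\preceq M\preceq I$, we have $0\le P(v)\le\|v\|^{2t}$. By the symmetry of $M$, the second derivative of $P$ at $v$ in direction $h$ is
\[
2t(2t-1)\,\big(v^{\otimes(t-1)}\otimes h\big)^\top M\,\big(v^{\otimes(t-1)}\otimes h\big)\ge0.
\]
So $\{P\le1\}$ is a symmetric convex neighborhood of $0$. The function $N_M$ is its gauge, and hence a seminorm.

By Wick's formula, $\E P(g)$ is the sum of the contractions of $M$ along the $(2t-1)!!$ pairings of its indices. By symmetry each contraction equals the trace of $M$. Thus $\E P(g)\le(2t-1)!!\le t^t$, where the last step is the AM--GM inequality. Jensen's inequality now gives $\E N_M(g)\le\sqrt t$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:fit}}
\begin{proof}
Consider the function $F=\E N_{M_a}(r)^2=\E\ip{M_a}{r^{\otimes2t}}^{1/t}$ on $\mathcal M^k$. It is concave.

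We first bound its maximum from below. Let $\mu_{c,a}$ be the mean of $r$ on the cell $(c,a)$, or $0$ if the cell has probability zero. Take
\[
M_a=\frac1k\sum_c\big(\overline{\mu_{c,a}}\big)^{\otimes2t}\in\mathcal M.
\]
Then $N_{M_a}(r)^2\ge k^{-1/t}\ip r{\overline{\mu_{c,a}}}^2$. By Jensen's inequality, the conditional mean of the right-hand side on the cell $(c,a)$ is at least $k^{-1/t}\|\mu_{c,a}\|^2$. So $\max F\ge k^{-1/t}\E\|\mu\|^2$.

It remains to maximize $F$ within $\tau$. Tensors in $\mathcal M$ have Frobenius norm at most $1$. Since $\|r\|\le2$, we have $N_M(r)^2\in[0,4]$ and
\[
|N_M(r)^2-N_{M'}(r)^2|\le|\ip{M-M'}{r^{\otimes2t}}|^{1/t}\le4\|M-M'\|_F^{1/t}.
\]
By Lemma~\ref{lem:uc} with $p=kd^{2t}$, an empirical average over $d^{O(t)}\poly(k/\tau)$ samples approximates $F$ uniformly within $\tau/3$.

We maximize this bounded concave average within $\tau/3$ by the ellipsoid method \cite{GLS88}. The set $\mathcal M$ is defined by one semidefinite and one linear constraint, so it has an efficient separation oracle. Inside the space of symmetric tensors, it contains a ball of radius $(d+t)^{-O(t)}$ around $\E g^{\otimes2t}/(2\E\|g\|^{2t})$. Indeed, the matrix of a symmetric tensor acts only on symmetric tensors $T$ of order $t$, and for these the top Hermite component gives $\E\ip T{g^{\otimes t}}^2\ge t!\,\|T\|_F^2$. The method therefore returns a feasible point in time $d^{O(t)}\poly(k/\tau)$, and the value of $F$ at that point is at least $\max F-\tau$.
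\end{proof}

\end{document}
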